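# SOLUTION STABILITY IN LINEAR COMPLEMENTARITY PROBLEMS AND THE EVASIVENESS OF BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A solution of a linear complementarity problem that has nonzero index survives all small perturbations. We study the case of index zero for nondegenerate matrices. With every Boolean circuit we associate an integer matrix M whose principal minors are all ±1. The zero solution of LCP(M, 0) survives all $C^1$-small perturbations if and only if the function computed by the circuit is evasive. We deduce that, for nondegenerate matrices, stability under $C^1$-small perturbations is PSPACE-complete. We also construct a nondegenerate problem with a solution that is stable under all perturbations of the matrix and the vector, but loses this property when a fixed quadratic term is added.

*Key words.* Complementarity problem, stability, degree, Schur complement, evasiveness, PSPACE.

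**1. Introduction.** For $M\in R^{n\times n}$ and $g:R^n\to R^n$, let NCP(M, g) be the problem of finding x with
$$x\ge 0,\qquad Mx+g(x)\ge 0,\qquad x^T(Mx+g(x))=0 .$$
When g is a constant q, this is the linear complementarity problem LCP(M, q); see Cottle, Pang and Stone 1992.

An isolated solution $x^*$ of LCP(M, q) is *stable* (Ha 1985) if each neighbourhood of $x^*$ contains a solution of LCP(M′, q′) for all (M′, q′) close enough to (M, q). We call it *smoothly stable* if each neighbourhood contains a solution of NCP(M, q + g) for all $C^1$ maps g such that g and g′ are small enough on the unit ball about $x^*$. The second notion is the relevant one when the LCP is the linearization of a nonlinear model. Degree theory gives
$$\text{nonzero index}\ \Longrightarrow\ \text{smoothly stable}\ \Longrightarrow\ \text{stable}. \tag{1}$$

Ha 1987 used the index to prove stability. Gowda 1993 combined it with a formula of Stewart 1991 to show that $x^*$ is stable when a certain Schur complement has nonzero degree. There are, however, **Q**-matrices of degree zero (Howe 1983; see Sridhar 1995), and the class **Q** is not open (Kelly and Watson 1979). Two questions therefore arise. Is there a finer invariant, computed like the degree by a signed count, that decides whether a solution persists? And does stability pass from a linearization to the nonlinear problem, as it does under strong regularity (Robinson 1980) or nonzero index (Gowda and Pang 1994)?

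Our main result, Theorem 2, shows that smooth stability contains a classical notion from combinatorics. A Boolean function is *evasive* if every decision tree for it reads all the variables on some input. From a circuit for f we build a nondegenerate matrix for which zero is smoothly stable exactly when f is evasive. For these matrices, Gowda's degree test becomes the parity test for evasiveness of Best, van Emde Boas and Lenstra 1974 and Rivest and Vuillemin 1976.

In Theorem 3 we deduce that smooth stability is PSPACE-complete for nondegenerate matrices. So no signed count with polynomial-time terms decides it, unless PP = PSPACE. Loff and Milovanov 2025 proved that computing the decision tree depth of a circuit is PSPACE-hard. We need hardness of the special case of evasiveness, and we prove it directly.

Theorem 4 answers the second question in the negative. It also shows that, even for nondegenerate matrices, no fixed degree of polynomial perturbations suffices to test smooth stability.

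A word on notation. We write e for a vector of ones, $z^\pm=\max(\pm z,0)$, and Lip g for the Lipschitz constant of g. A matrix A is *nondegenerate* if its principal minors are nonzero, and a **Q**-*matrix* if LCP(A, q) is solvable for all q. For a solution x of LCP(A, q), with $w=Ax+q$, put
$$I=\{i:x_i>0\},\qquad J=\{i:w_i>0\},\qquad K=\{i:x_i=w_i=0\}.$$
If $A_{II}$ is nonsingular, the *Schur complement at x* is $A^x=A_{KK}-A_{KI}A_{II}^{-1}A_{IK}$. The empty matrix has determinant and degree one.

**2. Degree theory and hereditary matrices.** The following facts can be found in Cottle, Pang and Stone 1992 and Gowda 1993. With $x=z^-$ and $w=z^+$, LCP(A, q) is the equation
$$F_A(z):=z^+-Az^-=q .$$
Stewart's formula says that an isolated solution x with $A_{II}$ nonsingular has index $(\operatorname{sgn}\det A_{II})\deg A^x$.

Let A be nondegenerate. Then so are its Schur complements and principal pivot transforms. Each LCP(A, q) has finitely many solutions, all of norm $O(\|q\|)$, and
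$$\deg A=\sum_{x\text{ solves LCP}(A,q)}(\operatorname{sgn}\det A_{II})\deg A^x . \tag{2}$$
The norm bound also shows that, when Lip g is small,
$$\|x\|=O(\|g(0)\|)\quad\text{for every solution } x \text{ of NCP}(A,g). \tag{3}$$

By *rescaling* g we mean replacing it by $g(sx)/s$ with $s>0$. This preserves Lip g and divides the solutions by s.

The next definition keeps the recursion in (2) and discards the signs.

DEFINITION. The empty matrix is *hereditary*. A solution x is *hereditary* if $A_{II}$ is nonsingular and $A^x$ is hereditary. A nonempty matrix A is *hereditary* if LCP(A, q) has a hereditary solution for every $q\neq0$.

The recursion terminates because $A^x$ has smaller order than A when $q\ne0$.

LEMMA 1. *A nondegenerate matrix of nonzero degree is hereditary. A direct sum of hereditary matrices is hereditary.*

PROOF. Use induction on the order. For the first claim, some term of (2) is nonzero. For the second, take a hereditary solution in each block where q is nonzero, and zero in the other blocks. □

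**3. Smooth stability at a solution point.** This section establishes the criterion used in the rest of the paper.

LEMMA 2. (a) *Let $x^0$ be a hereditary solution of LCP(A, q). If* Lip g *and $\|g(x^0)\|$ are small, then NCP(A, q + g) has a solution within $O(\|g(x^0)\|)$ of $x^0$.*

(b) *Let A be hereditary. There is $c>0$ such that, if* Lip g *is small, NCP(A, g) has a solution with $c\|x\|\le\|g(0)\|$. If for every $q\ne0$ some hereditary solution has $x_Y\neq0$, where Y is a fixed index set, we may also require $\|x_Y\|\ge c\|g(0)\|$.*

PROOF. We show that (b) for order |K| implies (a), and that (a) for $|K|<n$ implies (b) for order n. Both statements then follow by induction.

For (a), set $x_J=0$. By the contraction principle, the equations in the rows I determine $x_I$ as a Lipschitz function of $x_K$. The rows K become $A^{x^0}x_K+\tilde g(x_K)$, where $\operatorname{Lip}\tilde g=O(\operatorname{Lip}g)$ and $\tilde g(0)=O(\|g(x^0)\|)$. Solve this problem by (b). The resulting point is within $O(\|g(x^0)\|)$ of $x^0$, so $x_I$ and the rows J stay positive.

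For (b), take $x=0$ if $g(0)=0$. Otherwise rescale so that $\|g(0)\|=1$. For each unit vector q choose a hereditary solution x(q), with $x(q)_Y\ne0$ where applicable. Apply (a) to $g-q$. It gives a solution as near to x(q) as we wish, provided $\|g(0)-q\|$ and Lip g are small. Compactness of the unit sphere makes the constants uniform. □

LEMMA 3. *Let A be nondegenerate.*

(a) *Let $x^0$ be a solution of LCP(A, q) that is not hereditary, and let U be a closed ball about $x^0$ containing no other solution. There are smooth maps g, supported in U and arbitrarily small in the $C^1$ norm, such that NCP(A, q + g) has no solution in U.*

(b) *If A is not hereditary, there are smooth maps g, arbitrarily small in the $C^1$ norm on the whole space, such that NCP(A, g) has no solution.*

PROOF. The induction is as in Lemma 2. For (a), take $\tilde g$ from (b) for $A^{x^0}$. Fix a smooth function $\chi$ supported in U and equal to one near $x^0$. Put $g_K(x)=\chi(x)\tilde g(x_K)$, and let the other components of g vanish. As $\tilde g\to0$, any solutions in U converge to $x^0$. They eventually satisfy $x_I>0$, $x_J=0$ and $\chi(x)=1$. But then $x_K$ solves NCP($A^{x^0},\tilde g$), which is impossible.

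For (b), choose q with no hereditary solution. Apply (a) in disjoint balls about the finitely many solutions, and let h be the sum of the perturbations. Then NCP(A, q + h) has no solution. The map $q+h$ is bounded and has small derivative, and rescaling makes it uniformly small. □

THEOREM 1. *Let M be nondegenerate. A solution $x^*$ of LCP(M, q) is smoothly stable if and only if $M^{x^*}$ is hereditary.*

PROOF. Necessity is Lemma 3(a). For sufficiency, compose g with the projection onto the unit ball about $x^*$ and apply Lemma 2(a). □

**4. The matrix of a Boolean circuit.** Let $f:\{\pm1\}^m\to\{\pm1\}$, where +1 means true. We use evasiveness in its recursive form. A function of no variables is evasive. For $m\geq1$, f is evasive if and only if it is nonconstant and each variable can be fixed at some value so that the restriction is evasive.

THEOREM 2. *Let f be computed by a circuit with $m\ge1$ inputs, k binary AND and OR gates, and any number of negations. One can construct in polynomial time an integer matrix M of order $m+k$, with all principal minors equal to ±1, such that:*

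(a) $\deg M=\pm\sum_{f(\sigma)=1}\sigma_1\cdots\sigma_m$;

(b) *zero is a smoothly stable solution of LCP(M, 0) if and only if f is evasive;*

(c) *M is a* **Q***-matrix if f depends on all its variables.*

For the proof we need a family of problems that is closed under taking Schur complements.

FREE VARIABLES. Consider a map
$$\Psi(\lambda,z)=L\lambda+Pz^+-Qz^-$$
of $R^p\times R^n$ into $R^{p+n}$. Call it *regular* if its $2^n$ linear pieces are nonsingular. In that case
$$[L\ \ P]^{-1}\Psi(\lambda,z)=(\lambda-Ez^-,\,F_A(z))$$
for some matrices E and A. We call A the *matrix of* Ψ. Its principal minors are ratios of determinants of the pieces, and $\deg\Psi=\pm\deg A$.

The matrix A is characterized by the condition that $w=Ax$ if and only if $Pw-Qx\in\operatorname{range}L$. Hence it is unchanged when one equation is used to eliminate a free variable.

The directional derivative of Ψ at a point is again a regular map of this form, in which the nonzero coordinates of z have become free. Its matrix is found by setting $w_I=0$ and $x_J=0$ and eliminating $x_I$ and $w_J$. It is therefore the Schur complement at the corresponding solution. Call Ψ hereditary if A is. Then *Ψ is hereditary if and only if every vector outside* range L *has a preimage at which the derivative is hereditary.*

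NETWORKS. A *network* with $m\ge1$ inputs and $k\geq0$ gates is a map Ψ of the variables $(\lambda,z,t)\in R\times R^m\times R^k$ for which the equation $\Psi=(r,b,b_0)$ reads
$$\begin{aligned}|z_i|-\lambda&=r_i&&(1\le i\le m),\\ t_j-a_j(\lambda,z,t_1^+,\dots,t_{j-1}^+)&=b_j&&(1\le j\le k),\\ a_0(\lambda,z,t^+)&=b_0 .\end{aligned} \tag{4}$$
Here the $a_j$ are linear forms, and λ is the only free variable.

The *output* $\Phi(\lambda,z)$ is the value of $a_0$ when t is computed from the middle equations with $b=0$. If the network is regular, then $\Phi(1,\sigma)\ne0$ for each sign vector σ, since Ψ vanishes only at the origin. We call $f(\sigma)=\operatorname{sgn}\Phi(1,\sigma)$ the *function of the network*. The network is *exact* if
$$\operatorname{sgn}\Phi(\lambda,z)=f(\operatorname{sgn}z)$$
for all λ and all z without zero coordinates.

Take a point where $T=\{i:z_i=0\}$ is nonempty. In the derivative at that point, eliminate each nonzero $z_i$ and each nonzero $t_j$ by its own equation. What remains is a network with input set T, which we call the *derived network*. It is regular if Ψ is.

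LEMMA 4. *A regular network whose function is evasive is hereditary.*

PROOF. We use induction on $m+k$. Fix $(r,b,b_0)\notin\operatorname{range}L$. Let T be the set of indices at which $r_i$ is least, and put $\lambda_0=-\min r_i$. Since f is evasive, we can give the variables outside T values $\alpha_i$, one at a time, so that the restriction $f_\alpha$ is evasive. As T is nonempty, $f_\alpha$ is nonconstant.

For $\sigma\in\{\pm1\}^T$ and $\mu\ge0$, put
$$\lambda=\lambda_0+\mu,\qquad z_i=\sigma_i\mu\quad(i\in T),\qquad z_i=\alpha_i(\lambda+r_i)\quad(i\notin T),$$
and compute t from (4). All equations but the last then hold. Let $\psi_\sigma(\mu)$ be the value of $a_0-b_0$. This function is piecewise affine, and regularity makes its slopes nonzero. Its sign for large μ is $f_\alpha(\sigma)$. The point $\zeta_0$ obtained at $\mu=0$ is the same for all σ.

Suppose that some $\psi_\sigma$ changes sign at a positive μ. At the corresponding solution no $z_i$ vanishes, so $(\lambda,r,b)$ is a system of local coordinates. In these coordinates Ψ fixes (r, b), and its last component crosses $b_0$ as λ varies. The index is thus ±1, and the derivative is hereditary by Lemma 1.

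Otherwise each $\psi_\sigma$ has the sign $f_\alpha(\sigma)$ for small positive μ. Both signs occur, so the common value $\psi_\sigma(0)$ is zero and $\zeta_0$ is a solution. The function of the derived network at $\zeta_0$ is
$$\sigma\mapsto\operatorname{sgn}\psi_\sigma'(0+)=f_\alpha(\sigma),$$
which is evasive. Since the right side of (4) is outside range L, we have $(z,t)\ne0$ at $\zeta_0$. The derived network is therefore smaller, and it is hereditary by induction. □

LEMMA 5. *An exact regular network whose function is not evasive is not hereditary.*

PROOF. We use induction on m. If f is constant, then (4) has no solution for $r=0$, $b=0$, $b_0=-f$.

Otherwise $m\ge2$, and for some variable i neither restriction of f is evasive. Let r be the ith unit vector, and let $b=0$ and $b_0=0$. This right side is outside range L. A solution has $\lambda\ge0$. If $\lambda>0$, no coordinate of z vanishes, and exactness gives $\Phi\ne0$. So every solution has $\lambda=0$ and $z=\pm r$.

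At such a solution Φ vanishes. Since Φ is piecewise linear, the output of the derived network at a small $(\lambda',z')$ equals $\Phi(\lambda',z)$, where $z_i=\pm(1+\lambda')$ and the other coordinates of z form $z'$. The derived network is thus exact, and its function is a restriction of f in the variable i. By induction it is not hereditary. □

PROOF OF THEOREM 2. Assign the value $z_i$ to the ith input, and read negation as a change of sign. If the jth gate receives the values u and v, put $a_j=u-v$. Give the gate the value $u-t_j^+$ for AND and $v+t_j^+$ for OR. Let $a_0$ be the value of the output wire. When $b=0$, the gates compute minima and maxima, so $\operatorname{sgn}\Phi(\lambda,z)=f(\operatorname{sgn}z)$ whenever z has no zero coordinate.

On a linear piece, $|z_i|$ is replaced by $\pm z_i$, and $t_j^+$ by $t_j$ or 0. Eliminate z and t by their own equations. The pivots are ±1. Each gate now copies one of its two inputs, so the last row becomes $\pm\lambda$. Every piece therefore has determinant ±1. Hence the network is regular and exact, and its matrix M is integral with principal minors ±1. Part (b) follows from Lemmas 4 and 5 and Theorem 1.

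For (a), take $r=0$, $b=0$, $b_0=1$. There is one solution for each σ with $f(\sigma)=1$, namely $\lambda=1$, $z=\sigma$. Near it, the change of variables $(\lambda,z,t)\mapsto(\lambda,r,b)$ has determinant $\sigma_1\cdots\sigma_m$, and $a_0$ increases with λ when $r=0$ and $b=0$. The index is therefore $\sigma_1\cdots\sigma_m$, up to a sign independent of σ.

For (c), fix a right side and an index i at which $r_i$ is least. Choose two sign vectors that differ only at i and have different values of f. The two corresponding half-lines $z_j=\sigma_j(\lambda+r_j)$, $\lambda\ge-r_i$, have a common endpoint. Along their union, $a_0$ runs from $-\infty$ to $+\infty$, so it takes the value $b_0$. □

REMARK. For monotone f, the sum in (a) is, up to sign, the reduced Euler characteristic of the simplicial complex of false inputs. Kahn, Saks and Sturtevant 1984 showed that nonevasive complexes are contractible. Thus every noncontractible complex of Euler characteristic one, such as the disjoint union of a circle and a point, gives a smoothly stable solution of index zero.

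**5. The complexity of smooth stability.** We begin with the combinatorial problem.

LEMMA 6. *It is PSPACE-hard to decide whether a circuit computes an evasive function. This remains true for functions that depend on all their variables and for which the sum in Theorem 2(a) vanishes.*

PROOF. Let $f^*$ be f multiplied by the product of all its variables. Call a face of the cube *easy* if the restriction of f to it is not evasive. An edge is easy exactly when $f^*$ takes both values on it. A larger face is easy exactly when some variable splits it into two easy faces. By induction we get two facts.

(E1) The sum of $f^*$ over an easy face is zero.

(E2) A face is easy if flipping one particular free variable always changes the sign of $f^*$ on it.

We reduce from the PSPACE-complete problem (Stockmeyer and Meyer 1973) of deciding a formula
$$\exists y_1\forall x_1\cdots\exists y_n\forall x_n\ \varphi, \tag{5}$$
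where φ is a conjunction of clauses.

*The function.* Add *address bits* $x_{n+1},\dots,x_N$. Introduce further Boolean variables, called *resources*: one for each of the literals $y_i,\bar y_i$ ($i\le n$), and variables $t_1,\dots,t_N$. Each address names either a clause or one of the $t_j$. We take N large enough that all of these are named. Define a set C(x) of resources as follows.

- If the address names $t_j$, then $C(x)=\{t_j\}$.
- If it names a clause with a true x-literal, then C(x) contains all the resources.
- If it names any other clause, then C(x) is the set of y-literals of that clause.

Finally, add three variables $w_1,w_2,w_3$. Let maj(w) be their majority. Let sel(w) be $w_1$ if $w_2=1$ and $w_3$ otherwise. Let Z be the set of resources that are *on*, that is, equal to 1. Define
$$f^*=\begin{cases}\operatorname{maj}(w)&\text{if }Z=\varnothing,\\ -\operatorname{sel}(w)&\text{if }Z=\{r\}\text{ with } r\in C(x),\\ x_j&\text{if }Z=\{y_i,\bar y_i,t_j\}\text{ with } i\le j,\\ \operatorname{sel}(w)&\text{otherwise.}\end{cases}$$

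A circuit for f can be built in polynomial time. For each Z the sum of $f^*$ is zero, so the sum in Theorem 2(a) vanishes. Each variable can be flipped, at some point with $Z=\varnothing$, without changing $f^*$. For the resources this holds because maj agrees somewhere with sel and somewhere with −sel. So f depends on all its variables. We claim that the whole cube is easy if and only if (5) is true.

*Suppose that (5) is true.* We query variables adaptively and check that every branch ends in an easy face. For $i=1,\dots,n$, query the one of $y_i,\bar y_i$ that a winning strategy makes false, and then query $x_i$. Next query the address bits. Now C(x) contains an unqueried resource r, which is a true literal or some $t_j$. Query all the other resources.

If at any stage a resource is found to be on, abandon this plan and query all the remaining resources. If $Z=\{y_i,\bar y_i,t_j\}$ with $i\le j$, then $x_j$ is still free, because it is queried only after one of $y_i,\bar y_i$ has been found off. So (E2) applies. For any other nonempty Z, query the rest of x and then $w_2$, and apply (E2).

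If no resource is found to be on, the free variables are r and w. Then $f^*$ is maj or −sel according as r is off or on. Query $w_1$, and if $w_1=-1$ query $w_3$. If $w_1=1$, or if $w_1=w_3=-1$, then maj = sel and (E2) applies to r. In the remaining case $f^*=w_2$, and (E2) applies again.

*Suppose that (5) is false.* Fix a winning strategy for the universal player. Consider faces on which w is free and all the fixed resources are off, and let U be the set of free resources. We distinguish two types of such faces.

*Type A.* The face contains a point with $U\cap C(x)=\varnothing$.

*Type B.* Both literals of some pair $y_i,\bar y_i$ are free; let i be the first such index. All the $t_j$ are free, and so are all $x_j$ with $j\ge i$. Some play of the first $i-1$ rounds follows the strategy, agrees with the fixed $x_j$, and makes every free y-literal of those rounds true.

The whole cube is of type B. We show by induction on the dimension that no face of either type is easy.

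First consider a split by $w_l$. For fixed x, sum $f^*w_l$ over all w and all $Z\subseteq U$. For $l=2$ the result is 4. For $l=1,3$ it is at least
$$4\Big(1-|U\cap C(x)|+\binom{|U|}{2}\Big).$$
This number is nonnegative. It is positive if $U\cap C(x)=\varnothing$ or $|U|\ge3$. So the sum of $f^*w_l$ over a face of either type is positive. By (E1), the two halves are not both easy.

Every other split of a face of type A has a half of type A. For a face of type B there are four further cases.

1. *A split by $x_j$ with $j\ge i$.* The set $Z=\{y_i,\bar y_i,t_j\}$ contributes a positive amount to the sum of $f^*x_j$, and no Z contributes a negative amount. Apply (E1).
2. *A split by $x_j$ with $j<i$, or by a literal outside the ith pair.* One half is of type B.
3. *A split by $t_j$.* The half on which $t_j$ is off is of type A, since the address is free.
4. *A split by a literal of the ith pair.* Take the half on which it is off. Extend the play up to the next pair with both literals free, making the free literals true and following the strategy. If there is such a pair, the half is of type B. If not, the completed play falsifies a clause, and none of the y-literals of that clause is free. The address of that clause shows that the half is of type A.

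Thus f is evasive if and only if (5) is false. Since PSPACE is closed under complements, the lemma follows. □

THEOREM 3. *Given a rational nondegenerate matrix M, a rational vector q and a solution $x^*$ of LCP(M, q), it is PSPACE-complete to decide whether $x^*$ is smoothly stable. This remains true when $q=x^*=0$ and M is an integer* **Q***-matrix of degree zero with all principal minors ±1.*

PROOF. Hardness follows from Theorem 2 and Lemma 6.

For membership, read the definition of a hereditary matrix as a game starting at $M^{x^*}$. In position A, one player chooses $q\ne0$. The other chooses a solution x of LCP(A, q), and the position becomes $A^x$. The second player loses if there is no solution, and wins on reaching the empty matrix. There are at most n rounds. By the quotient formula for Schur complements, each position is a principal submatrix of a Schur complement of M, so it has polynomial size.

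The index sets of the solutions of LCP(A, q) depend only on the signs of the coordinates of q in the complementary bases. Each coordinate is a linear form of polynomial size. After scaling q, the strict sign conditions can be written as inequalities with right side ±1. Every realizable sign pattern is therefore realized by a rational q of polynomial size (Schrijver 1986, Chapter 10). So the game is decided in alternating polynomial time, which equals PSPACE (Chandra, Kozen and Stockmeyer 1981). Now apply Theorem 1. □

For a lexicographically generic q, formula (2) writes the degree as a sum over index sets of terms computable in polynomial time. The next result concerns all invariants of that form.

COROLLARY 1. *Unless* PP = PSPACE, *there is no integer-valued function c(M, I), computable in polynomial time, with the following property: for every rational nondegenerate M, zero is a smoothly stable solution of LCP(M, 0) if and only if $\sum_{I\subseteq\{1,\dots,n\}}c(M,I)\neq0$.*

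PROOF. The square of such a sum is again an exponential sum of polynomial-time terms. Deciding whether it is positive is a problem in PP. □

**6. Stable solutions that are not smoothly stable.** We now turn to the second implication in (1).

THEOREM 4. *For every $d\ge1$ there are a nondegenerate matrix M, a vector $q^*$ and a homogeneous polynomial map h of degree at least two such that:*

(a) *each neighbourhood of zero contains a solution of NCP(M, g) for all polynomial maps g of degree at most d with small enough coefficients;*

(b) *some neighbourhood of zero contains no solution of NCP($M,h+\tau q^*$) for any $\tau>0$.*

*For $d=1$, the map h can be taken quadratic.*

By (a), zero is stable for the linearization of NCP(M, h). By (b), it does not survive constant perturbations of NCP(M, h) itself. Rescaling (b) shows that zero is not smoothly stable for LCP(M, 0).

The proof borders a given matrix so that only right sides near one ray can fail to have a solution. The border is made from two matrices, indexed by 0, 1, 2, 3:
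$$W=\begin{bmatrix}0&\beta^T\\ e&D\end{bmatrix}=\begin{bmatrix}0&2&2&-1\\1&-3&2&2\\1&2&-3&2\\1&2&2&-3\end{bmatrix},\qquad V=\begin{bmatrix}-5&2&0&1\\-3&1&0&1\\-9&4&-1&2\\-24&10&-2&5\end{bmatrix}.$$
Put $q^0=(1,0,2,5)$ and $q^1=(0,0,-1,-1)$.

LEMMA 7. (a) *The only zero principal minor of W is $W_{00}$. For $q\neq0$, LCP(W, q) has a hereditary solution with $(x_1,x_2,x_3)\ne0$.*

(b) *V is nondegenerate. For $q\ne0$, LCP(V, q) has a nonzero hereditary solution.*

(c) *If $t\ge0$ and u solves LCP($V,q^0+tq^1$), then either $e^Tu+t\le2$, or $t\geq 1/2$ and $e^Tu+t\ge5/2$.*

PROOF. We use two observations. First, let Ω be the open set on which certain specified $x_i=z_i^-$ are positive, and suppose that the pieces of $F_A$ meeting Ω are nonsingular. The sum of the indices of the solutions in Ω is constant on each component of the complement of $F_A(\partial\Omega)$. If this sum is nonzero, then Ω contains a hereditary solution, by Stewart's formula and Lemma 1.

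Second, take four directions in the plane: two nonparallel ones with signs (+, +), one with signs (−, +), and one with signs (+, −). From any nonzero point, a positive step in one of them reaches an open positive half-axis.

(a) For nonempty $E\subseteq\{1,2,3\}$, put $\beta(E)=\sum_{i\in E}\beta_i$, which is nonzero. The minors on E and on $E\cup\{0\}$ are
$$(-5)^{|E|-1}(2|E|-5)\qquad\text{and}\qquad-(-5)^{|E|-1}\beta(E).$$

The quantity $w_i+5x_i-q_i$ is the same for $i=1,2,3$. Suppose first that $q=(b,-a,-a,-a)$. The last three complementarity conditions then say that $x_i=\mu\geq 0$ on some $E\subseteq\{1,2,3\}$ and $w_i=5\mu$ off E, where
$$(x_0,w_0)=(a,b)+\mu\,(5-2|E|,\ \beta(E)).$$
Nonempty sets E give the directions (3, 2), (1, 4), (−1, 3) and (3, −1). The second observation yields the required solution, with K empty.

The same formula shows that $q=(1,-1,-1,-1)$ has exactly the solutions (4, 0, 0, 1) and (0, 1, 1, 1). Both have K empty and index +1. Now let $k,l\geq1$ be distinct and $\Omega=\{x_k>0\}$. The region $q_k>q_l$ misses $F_W(\partial\Omega)$ and has this particular q in its closure. The first observation therefore covers all the remaining q.

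(b) Write $q=(-b-r_1,\,-b,\,r_2-2b-2r_1,\,a+r_2-5b-5r_1)$. Then $w=Vu+q$ is equivalent to
$$\begin{aligned}w_1+u_1&=r_1+2u_0+w_0,&\qquad u_3&=b+w_1-u_1+3u_0,\\ w_2+u_2&=r_2+u_0+2w_0,& w_3&=a+w_2-u_2+3w_0 .\end{aligned} \tag{6}$$
Take zero data and set one member of each of the first three pairs to zero. Then $u_3$ and $w_3$ are nonzero multiples of the remaining member of $(u_0,w_0)$. Hence V is nondegenerate.

We apply the first observation twice.

- Take $\Omega=\{u_1>0\}$ and the region $r_1>0$. At $(r_1,r_2,a,b)=(1,1,0,0)$, the only solution in Ω is (1, 3, 0, 0).
- Take $\Omega=\{u_0>0,\,u_1>0\}$ and the region $2r_2<\min(r_1,0)$. At $(0,-1,-1,0)$, the only solution in Ω is (2, 4, 0, 2).

By the left-hand equations of (6), each region misses the corresponding $F_V(\partial\Omega)$. Both solutions have K empty. System (6) is symmetric under $u_0\leftrightarrow w_0$, $1\leftrightarrow2$, $u_3\leftrightarrow w_3$, $a\leftrightarrow b$. The two regions and their mirror images cover all $r\neq0$.

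For $r=0$, the pair $(w_3,u_3)$ can move from (a, b) in the directions (1, 1), (1, 5) and (−1, 1) with $u_0>0$. It can move in the direction (1, −1) with $w_0,u_1,u_2>0$. The second observation applies.

(c) Here $(r_1,r_2,a,b)=(-1,-t,0,0)$, so $u_0$ or $w_0$ is positive. If $w_0>0$, then (6) gives $w_3>0$. Hence $u_3=u_1=w_1=0$, $w_0=1$ and $u_2\le2-t$. If $u_0>0$, then $u_3>0$. Hence $w_3=u_2=w_2=0$ and $u_0=t\ge1/2$. In that case $e^Tu+t$ equals $5t$ or $7t-1$. □

LEMMA 8. *Let $G\in R^{n\times n}$ be nondegenerate, $p\in R^n$ and $\eta>0$. There are a nondegenerate M with leading principal submatrix G, a vector $q^*$ and a number $\ell>0$ with the following properties. Let* $\operatorname{Lip}g\le\ell$, *and let $\bar g(x)$ denote the first n components of g(x, 0).*

(a) *If NCP(M, g) is unsolvable, then so is NCP($G,\bar g$), and $\|\bar g(0)/\tau-p\|\le\eta$ for some $\tau>0$.*

(b) *Suppose that $g=(\bar g(x),0)$, $\bar g(0)=0$ and $\tau>0$. Then the leading part x of any solution of NCP($M,g+\tau q^*$) solves NCP($G,\bar g+\rho p$) for some $\rho>0$.*

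PROOF. Take variables $x\in R^n$, $y^1,\dots,y^n\in R^3$, $u\in R^4$ and $\rho\in R$, and put $Y=\sum_je^Ty^j$. Let the complementary rows be, respectively,
$$\begin{aligned}&(Gx)_j+\beta^Ty^j+\rho p_j,\\ &\epsilon^{-1}x_je+Dy^j+\rho e,\\ &Vu+\epsilon Yq^1+\gamma\rho e,\\ \pi={}&b_0+e^Tu+\epsilon Y+\delta\rho,\end{aligned} \tag{7}$$
with a constant vector b added to the first three groups. The positive numbers $\epsilon,\gamma,\delta,\ell$ are chosen sufficiently small, in this order.

In the variables $(x/\epsilon,y,u)$, the first three groups have the matrix $W\oplus\dots\oplus W\oplus V+O(\epsilon)$. Consider a principal minor of the first two groups. Let E be the set of j for which it includes $x_j$ but no component of $y^j$. The minor equals $\epsilon^{|E|}(c\det G_{EE}+O(\epsilon))$ with $c\ne0$, so it is nonzero. Including the third group gives a block triangular matrix, which is again nondegenerate. A minor that includes ρ is a nonconstant affine function of δ. Thus (7) has a nondegenerate matrix.

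Let M be obtained by the pivot that exchanges ρ and π. Its leading block is G, and the entries below that block are nonnegative. Its constant vector is
$$q=(b,0)+\tau\,(p,e,\gamma e,1),\qquad\tau=-b_0/\delta. \tag{8}$$

(a) Define $(b,b_0)$ by (8) with $q=g(0)$. This vector is nonzero, since otherwise zero is a solution. We first look for a solution with $\rho=0$. Solve the perturbed last equation of (7) for π by contraction, and substitute. What remains is a perturbation of $W\oplus\dots\oplus W\oplus V$ with small Lipschitz constant and constant term $b+O(\ell|b_0|)$. By Lemmas 1, 2(b) and 7, it has a solution for which
$$\pi\ \ge\ b_0+2\kappa\|b\|-O(\ell)(\|b\|+|b_0|),$$
where $\kappa>0$ does not depend on γ, δ or ℓ. If $b_0\ge-\kappa\|b\|$, then $\pi>0$ and NCP(M, g) is solvable.

Hence $b_0<-\kappa\|b\|$. Then $\tau>0$ and
$$\|b\|/\tau<\delta/\kappa\le\min(\eta,\gamma/2).$$
By (8), this gives the estimate for $\bar g(0)$. Suppose that x solved NCP($G,\bar g$). Then $\|x\|=O(\tau)$ by (3), and the other rows at (x, 0) would be at least $\tau\gamma/2-O(\ell\tau)>0$. So (x, 0) would solve NCP(M, g).

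(b) Let $q^*$ correspond to $b_0=-9/4$ and $b=(0,0,q^0)$. By rescaling, it suffices to treat NCP($M,g+q^*$). If a solution has $\rho=0$, then (3) applied to the first two groups gives $x=0$ and $y=0$. Lemma 7(c) then gives $\pi\le-1/4$, which is impossible. Thus $\rho>0$ and $\pi=0$.

Suppose that some component of y is positive. Its row gives $\rho\le3Y$. Put $t=\epsilon Y$. Then u solves LCP($V,q^0+tq'$) and $e^Tu+c't=9/4$, where $(q',c')$ is within $O(\gamma/\epsilon)$ of $(q^1,1)$. This equation bounds u and t. By compactness, it contradicts Lemma 7(c) when $\gamma/\epsilon$ is small. So $y=0$, and the first group of (7) gives the claim. □

PROOF OF THEOREM 4. Apply Lemma 8 to $G=\operatorname{diag}(-1,-1)$, $p=(\pm1,-1)$ and $\eta=1/2$. We obtain nondegenerate matrices $C^\pm$, with the same leading entry, and vectors $q^\pm$. They have two properties.

(C1) LCP($C^\pm,q^\pm$) is unsolvable.

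(C2) If Lip g is small and NCP($C^\pm,g$) is unsolvable, then $\pm g_1(0)>0$.

Both properties survive small changes of $C^\pm$; for (C1) this follows from (3) and compactness.

Fix $m\ge2$ and a sign $\chi(S)$ for each $S\subseteq\{1,\dots,m\}$, to be chosen below. Take one copy of $C^{\chi(S)}$ for each S, on an index set $K_S$, so that the copies share only the index 1. Set all other entries to zero. Add a small multiple of the identity to obtain a nondegenerate matrix C.

Let $x=(s_0,s_1,\dots,s_m,\xi,\omega)$, where ξ is indexed like C. Define G and p by listing the rows of $Gx+p$:

| variable | row |
|---|---|
| $s_0$ | $s_0-1$ |
| $s_i$, $i\ge1$ | $s_0-s_i$ |
| $\xi_1$ | $(C\xi)_1$ |
| $\xi_a$, $a\in K_S\setminus\{1\}$ | $(C\xi)_a+\sum_{i\in S}(s_0-s_i)+\sum_{i\ge 1,\,i\notin S}s_i$ |
| $\omega$ | $\theta s_0-e^T\xi-\omega$ |

Here $\theta>0$ and $\theta\max|C_{ab}|<1$. The matrix G is block triangular and nondegenerate. Let M and $q^*$ be given by Lemma 8 for G, p and a small η.

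*Proof of* (b). Regard $q^{\chi(S)}$ as a vector in the rows $K_S$, and put
$$\bar h(x)=\sum_S\Big(\prod_{i\in S}s_i\prod_{i\ge1,\,i\notin S}(s_0-s_i)\Big)q^{\chi(S)},\qquad h=(\bar h,0).$$
This map is homogeneous of degree m. Suppose that x solves NCP($G,\bar h+\rho p$) with $\rho>0$. Then $s_0=\rho$, and the other $s_i$ equal ρ on some set S and vanish off it. The last row gives $e^T\xi\le\theta\rho$. So the rows of ξ outside $K_S$ are positive, and ξ is supported in $K_S$. As $\bar h(x)=\rho^mq^{\chi(S)}$, this contradicts (C1).

On a small ball about zero, $\bar h$ has Lipschitz constant at most ℓ. Compose it with the projection onto that ball and apply Lemma 8(b). This proves (b).

*Proof of* (a). Let g be a polynomial map of degree at most d with small coefficients, composed with the projection onto the unit ball. By (3), it suffices to show that NCP(M, g) is solvable. Suppose not. Lemma 8(a) and rescaling give a map $\tilde g$ such that NCP($G,\tilde g$) is unsolvable, $\operatorname{Lip}\tilde g\le\eta$ and $\|\tilde g(0)-p\|\le\eta$. Since τ is small, $\tilde g$ is a polynomial of degree at most d on a ball as large as we wish. Let P be its component in the row of $\xi_1$.

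For each S there is a unique point $x^S$, supported on $s_0$ and the $s_i$ with $i\in S$, at which the rows of these variables vanish. Its nonzero coordinates are $1+O(\eta)$. We claim that
$$\chi(S)\,P(x^S)>0\quad\text{for every }S. \tag{9}$$
To see this, let $\xi_{K_S}$ vary as well, and solve the same rows for $s_0$ and $s_S$. The rows $K_S$ become a perturbation of $C_{K_SK_S}$ whose Lipschitz constant and constant term are $O(\eta)$. The first component of that constant term is $P(x^S)$. Any solution of this reduced problem is $O(\eta)$ and leaves all the other rows positive, so it would solve NCP($G,\tilde g$). Hence there is none, and (C2) gives (9).

It remains to choose χ so that (9) is impossible. For $d=1$, take $m=2$ and $\chi(S)=(-1)^{|S|}$. We use the familiar fact that parity is not linearly separable (Minsky and Papert 1969). Eliminate $s_0$ by its own row, which is the same equation for every S. Then P becomes $c_0+c_1s_1+c_2s_2$. By (9), $c_0>0$ and $c_i<-\tfrac34c_0$ for $i=1,2$. So P is negative at $x^{\{1,2\}}$, contrary to (9).

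For general d we count. Only $m+2$ components of $\tilde g$ occur in (9), as polynomials in $s_0,\dots,s_m$. For fixed d they have $\nu=m^{O(1)}$ coefficients. Let $\Sigma_S\subseteq R^\nu$ be the set of coefficient vectors for which the equations defining $x^S$ have a solution with coordinates in $[1/2,3/2]$ and with $P>0$. These sets do not depend on χ. By (9) and the uniqueness of $x^S$, our coefficient vector lies in $\Sigma_S$ exactly when $\chi(S)=1$.

We use two standard bounds (Basu, Pollack and Roy 2006, Chapters 7 and 14). Quantifier elimination describes each $\Sigma_S$ by $2^{m^{O(1)}}$ polynomials of degree $2^{m^{O(1)}}$. Moreover, N polynomials of degree Δ in ν variables have at most $(O(N\Delta))^\nu$ sign vectors. So only $2^{m^{O(1)}}$ of the $2^{2^m}$ functions χ can occur. For large m, choose one that does not. □

**7. Concluding remarks and open problems.** Both implications in (1) are strict for nondegenerate matrices, by the remark in §4 and Theorem 4. Theorems 1–3 concern smooth perturbations of nondegenerate problems. They make no claim about degenerate matrices, or about the complexity of stability under perturbations of (M, q) alone.

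Two questions are suggested by the constructions. For the matrices of Theorem 2, evasiveness implies stability in the sense of Ha. Which property of the circuit is equivalent to it? Also, the matrices of Theorem 4 are large. What is the least order of a nondegenerate matrix with a stable solution that is not smoothly stable, and how must the order grow with d?

**References**

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

Best, M. R., van Emde Boas, P. and Lenstra, H. W. (1974). A Sharpened Version of the Aanderaa–Rosenberg Conjecture. Report ZW 30/74, Mathematisch Centrum, Amsterdam.

Chandra, A. K., Kozen, D. C. and Stockmeyer, L. J. (1981). Alternation. *J. ACM* **28** 114–133.

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press, Boston.

Gowda, M. S. (1993). Applications of Degree Theory to Linear Complementarity Problems. *Math. Oper. Res.* **18** 868–879.

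Gowda, M. S. and Pang, J.-S. (1994). Stability Analysis of Variational Inequalities and Nonlinear Complementarity Problems, via the Mixed Linear Complementarity Problem and Degree Theory. *Math. Oper. Res.* **19** 831–879.

Ha, C. D. (1985). Stability of the Linear Complementarity Problem at a Solution Point. *Math. Programming* **31** 327–338.

Ha, C. D. (1987). Application of Degree Theory in Stability of the Complementarity Problem. *Math. Oper. Res.* **12** 368–376.

Howe, R. (1983). On a Class of Linear Complementarity Problems of Variable Degree. In *Homotopy Methods and Global Convergence*, Plenum Press, New York, 155–177.

Kahn, J., Saks, M. and Sturtevant, D. (1984). A Topological Approach to Evasiveness. *Combinatorica* **4** 297–306.

Kelly, L. M. and Watson, L. T. (1979). Q-matrices and Spherical Geometry. *Linear Algebra Appl.* **25** 175–189.

Loff, B. and Milovanov, A. (2025). The Hardness of Decision Tree Complexity. In *Proc. STACS 2025*.

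Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press, Cambridge, MA.

Rivest, R. L. and Vuillemin, J. (1976). On Recognizing Graph Properties from Adjacency Matrices. *Theoret. Comput. Sci.* **3** 371–384.

Robinson, S. M. (1980). Strongly Regular Generalized Equations. *Math. Oper. Res.* **5** 43–62.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

Sridhar, R. (1995). Degree Theory in Linear Complementarity. *J. Indian Inst. Sci.* **75** 175–199.

Stewart, D. E. (1991). A Degree Theory Approach to Degeneracy of LCPs. Research Report, University of Queensland.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word Problems Requiring Exponential Time. In *Proc. 5th ACM STOC*, 1–9.
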